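# Tight Approximation Exponents for Envy-Free Pricing with Flexible Size-Interchangeable Bidders

Claude

*Autonomous unpublished manuscript*

A size-interchangeable bidder wants a fixed number of goods from a set that it accepts. Areyan Viqueira, Greenwald and Naroditskiy introduced **Restricted Envy-Free Pricing** (REFP) for such bidders, in which only winners must be envy-free. The hardness result they invoke concerns single-minded bidders, who have no choice among goods. We ask how far their results can be improved when every bidder does have a choice. Call a market **$\sigma$-flexible** if each bidder accepts at least $1+\sigma$ times as many goods as it demands, and let $S$ be the total supply.

For every constant $\sigma>0$, we show that the best REFP welfare and revenue are NP-hard to approximate within $S^{1/3-\epsilon}$, and we give deterministic $O(S^{1/3})$-approximations for both. Flexibility thus lowers the single-minded exponent from $1/2$ to exactly $1/3$. Measured in the number of bidders, the exponent for welfare falls from $1$ to exactly $1/2$.

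These guarantees cannot be extended to **Envy-Free Pricing** (EFP), in which losers must be envy-free too. For every constant $\sigma$, we construct $\sigma$-flexible markets, with multiple copies of goods, in which a REFP earns $\Omega(S)$ while every EFP has welfare $O(\log S)$. In $\sigma$-flexible markets with multiple copies, the best EFP is NP-hard to approximate within $S^{1-\epsilon}$, although a factor of $S$ is trivial.

## 1 INTRODUCTION

An advertising campaign typically asks for a fixed number of impressions from a target audience and does not care which ones it gets. Areyan Viqueira et al. [2017] model campaigns as **size-interchangeable** (SI) bidders. Since a Walrasian equilibrium need not exist for these bidders, they propose REFP, a relaxation of EFP [Guruswami et al., 2005] that ignores the envy of losers.

Their algorithm allocates greedily and then solves for prices. With $m$ bidders and largest demand $I^*$, its welfare guarantee is $m\sqrt{I^*}$. They observe that serving the single most valuable bidder already guarantees $m$, and they leave better bounds for future work. Their experiments also produce few envious losers, which raises the hope that a good REFP can be turned into a good EFP.

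Some limits follow because SI bidders generalize single-minded bidders. For those, the best possible welfare approximation is essentially $\sqrt S$, or $m$ in terms of bidders [Lehmann et al., 2002, Zuckerman, 2007]. A factor of $O(\sqrt S)$ is available even for general valuations that admit demand queries [Lavi and Swamy, 2011]. With single-minded bidders and one copy of each good, EFP revenue can also be approximated within $O(\sqrt S)$ [Cheung and Swamy, 2008]. But a single-minded bidder needs every good that it accepts. These lower bounds do not cover a campaign that asks for half of its audience, or for one percent of it.

We determine what happens in that case. The table gives the optimal exponent of $S$ for polynomial-time approximation, assuming P $\ne$ NP. Each entry holds for both welfare and revenue.

| | REFP | EFP |
|---|---|---|
| Single-minded, one copy of each good (known) | $1/2$ | $1/2$ |
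| SI, $\sigma$-flexible for any constant $\sigma>0$ (this paper) | $1/3$ | $1$ |

The lower bound of $1/3$ holds with one copy of each good, whereas the lower bound of $1$ uses multiple copies. For welfare we obtain more. With $n$ types of goods and arbitrary supplies, constant flexibility allows a factor of $O(\min\{n^{1/3},m^{1/2}\})$, and neither exponent can be reduced. If $\sigma=S^\gamma$ with $-1/2\le\gamma<1$, the optimal exponent of $S$ is $(1-\gamma)/3$.

The two lower bounds disable flexibility in different ways. Under REFP, we let all bidders share the same spare goods. This is expensive, because the shared pool must be diluted by many copies of the hard instance, and our algorithm shows that the expense is unavoidable. Under EFP, a logarithmic number of losers suffices to force the prices of all spare goods out of reach.

Several related models have been studied. Feige et al. [2008] treat similar advertising contracts but allow under-delivery at a penalty. Mansour et al. [2011] study packets that are useful once enough of their parts arrive, with bounds in terms of the number of parts. Amzallag et al. [2008] obtain constant factors for all-or-nothing demands when each demand is at most a fixed fraction of *every* resource that can serve it. Adany et al. [2016] obtain them when a group of items needs at most half of the bins and every bin is admissible. Our assumption concerns only a bidder's total acceptable supply. Our rounding builds on the method of alterations of Bansal et al. [2012], to which we add a repair step.

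On the pricing side, the closest result is by Bilò et al. [2013]. They prove near-linear hardness of EFP revenue for exact demands, when values are additive and depend on the qualities of the goods. Like them, we exploit bidders who can never be served. Our bidders, however, are indifferent among acceptable goods and must all be flexible. Ignoring the envy of excluded buyers is also studied as *buyer preselection* [Bilò et al., 2018].

Section 2 fixes the model. Section 3 proves the lower bounds for REFP, and Section 4 gives matching algorithms. Section 5 proves the lower bounds for EFP.

## 2 MODEL AND SOLUTION CONCEPTS

A **market** has $n$ types of goods and $m$ bidders. There are $N_i\ge1$ copies of type $i$, and $S=\sum_iN_i$. Bidder $j$ accepts a set $\Gamma_j$ of types, has an integer demand $I_j\ge1$, and has a reward $R_j>0$. Its **density** is $R_j/I_j$. We write $N(\Gamma_j)=\sum_{i\in\Gamma_j}N_i$.

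A **bundle** for $j$ consists of exactly $I_j$ goods of types in $\Gamma_j$, with at most $N_i$ of type $i$. As in Areyan Viqueira et al. [2017], allocations are all-or-none: each **winner** gets a bundle, each **loser** gets nothing, and supplies are respected. An **outcome** is an allocation together with one price $p_i\ge0$ per type. Its **welfare** is the winners' total reward, and its **revenue** is their total payment. OPT denotes the maximum welfare.

*Definition 2.1.* (Envy) Let $P_j^*$ be the cost of a cheapest bundle for $j$, regardless of what other bidders hold. A winner is **envy-free** if its bundle costs $P_j^*$ and $P_j^*\le R_j$. A loser is envy-free if $P_j^*\ge R_j$. An outcome is a **REFP** if all winners are envy-free. It is an **$e$-EFP** if, in addition, at most $e$ losers are envious. An **EFP** is a $0$-EFP.

*Definition 2.2.* (Flexibility) A market is **$\sigma$-flexible** if $N(\Gamma_j)\ge(1+\sigma)I_j$ for every $j$.

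We use three simple facts.

1. In a REFP, revenue is at most welfare.
2. An allocation becomes a REFP if all goods get the same price and this price is at most every winner's density. In particular, the best REFP welfare is OPT.
3. Let $d$ be the largest density. Pricing everything at $d$ and serving one bidder of density $d$ gives an EFP with revenue at least $d\ge\mathrm{OPT}/S$.

Our algorithms run in polynomial time with numbers written in binary. Unless stated otherwise, our lower bounds hold even with supplies and demands written in unary.

## 3 LOWER BOUNDS FOR REFP

### 3.1 The Greedy Allocation

The greedy algorithm of Areyan Viqueira et al. [2017] considers bidders in decreasing order of $R_j/\sqrt{I_j}$ and serves each one that still fits. It does not reach the exponents that flexibility allows.

*Example 3.1.* Fix an integer $\sigma\ge1$. The goods, one copy of each, form a $v\times v$ grid together with a pool of $\sigma v$ more. All bidders demand $v$ goods and accept the pool. For each row, one bidder with reward $v$ also accepts that row. Another $\sigma+1$ bidders, with reward $v+1$, also accept the first column. This market is $\sigma$-flexible.

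The column bidders go first and exhaust the column and the pool, so no row bidder can be served. The greedy welfare is $(\sigma+1)(v+1)$, while $\mathrm{OPT}\ge v^2$. The ratio is $\Omega(\sqrt S)$ and $\Omega(m)$.

### 3.2 All Polynomial-Time Algorithms

Let $H$ be a nonempty family of $v$-element subsets of a ground set, and let $\nu(H)$ be the largest number of pairwise disjoint members. For an integer $t\ge1$, define a market $M(H,t)$ with one copy of each good. Its goods are $t$ disjoint copies of the ground set, together with a **pool** of $t$ more goods. Each member of $H$, in each copy, gives a bidder who accepts that member's $v$ goods and the pool. All demands and rewards equal $v$. The market is $(t/v)$-flexible.

LEMMA 3.2. *The market $M(H,t)$ has an EFP with welfare and revenue $tv\,\nu(H)$. From any allocation with $w$ winners, one can find in polynomial time at least $\max\{1,\,w/t-1\}\ge w/(2t)$ pairwise disjoint members of $H$.*

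PROOF. Price every good at $1$ and serve a largest disjoint subfamily in each copy. Every bundle costs exactly its bidder's reward, so nobody is envious.

In any allocation, at most $t$ winners hold a pool good. Every other winner holds exactly its own member of $H$. Some copy contains at least $(w-t)/t$ such winners, and their members are disjoint. A single member is always available. □

We use the following theorem of Zuckerman [2007]: for every $\eta>0$, it is NP-hard to approximate the maximum independent set of a $v$-vertex graph within $v^{1-\eta}$.

THEOREM 3.3. *Fix $\epsilon>0$. Unless P = NP, no polynomial-time algorithm finds a REFP whose welfare, or whose revenue, approximates the best possible within*

*(a) $S^{1/3-\epsilon}$ or $m^{1/2-\epsilon}$ in $\sigma$-flexible markets, for any constant $\sigma>0$;*

*(b) $S^{(1-\gamma)/3-\epsilon}$ in $S^\gamma$-flexible markets, for any rational $\gamma\in[-1/2,1)$.*

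*This holds even if there is one copy of each good, so that $n=S$, and all demands and rewards are equal.*

PROOF. Let $G$ be a graph with $v$ vertices and at least one edge. As in the standard reduction to set packing, represent each vertex by its incident edges, and pad this set with private points to size $v$. Call the resulting family $H$. Two members are disjoint exactly when their vertices are nonadjacent, so $\nu(H)$ is the independence number of $G$.

The family uses at most $v^2-1$ points. Add unused points to make this count exact. Then $M(H,t)$ has
$$S=tv^2,\qquad m=tv.$$

By Lemma 3.2, a $\beta$-approximation to either objective has welfare at least $tv\,\nu(H)/\beta$. It therefore has at least $t\nu(H)/\beta$ winners, and it yields an independent set of size at least $\nu(H)/(2\beta)$.

For (a), take $t=\lceil\sigma\rceil v$. The market is $\sigma$-flexible, with $S=\Theta(v^3)$ and $m=\Theta(v^2)$.

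For (b), take $t=\lceil v^{(1+2\gamma)/(1-\gamma)}\rceil$. Then $t^{1-\gamma}\ge v^{1+2\gamma}$, which rearranges to $t/v\ge S^\gamma$. Also $S=\Theta(v^{3/(1-\gamma)})$.

In every case the market has polynomial size, and $2\beta\le v^{1-\eta}$ for some constant $\eta>0$ and all large $v$. This contradicts Zuckerman's theorem. □

Because the rewards are equal, the theorem also covers the egalitarian objective of maximizing the number of winners.

## 4 MATCHING ALGORITHMS

### 4.1 Finding Allocations

Consider the following relaxation, in which $a_{ij}=0$ for $i\notin\Gamma_j$. Its value, LP, is at least OPT.
$$
\max\ \sum_jR_jy_j\quad\text{s.t.}\quad \sum_ja_{ij}\le N_i,\quad \sum_ia_{ij}=I_jy_j,\quad 0\le a_{ij}\le N_iy_j,\quad 0\le y_j\le1. \tag{1}
$$

LEMMA 4.1. *Let $(a,y)$ be feasible for (1) in a $\sigma$-flexible market, let $Q=\sum_jI_jy_j$, and let $w_j\ge0$ be weights. Let $k\ge1/\sigma$ be a positive integer such that*
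$$\text{(i) }\ \sigma k^3\ge\min\{n,Q\}\qquad\text{or}\qquad\text{(ii) }\ \sigma k^2\ge m.$$
*Then one can find, in deterministic polynomial time, an allocation whose winners all have $y_j>0$ and have total weight at least $\frac1{26k}\sum_jw_jy_j$.*

The full proof is in the appendix. To see where the cube root comes from, suppose that there is one copy of each good and that all demands equal $I$. Sample bundles from the fractional solution at rate about $1/k$. If $I\le k$, a sampled bundle is likely to meet no other. If $I>k$, the total number of collisions *in the whole market* is about $n/k^2$. When this is below $\sigma k\le\sigma I$, a bidder's spare goods could absorb every repair made by every other bidder. That condition is $\sigma k^3\ge n$.

THEOREM 4.2. *In $\sigma$-flexible markets, a REFP with welfare at least $\mathrm{LP}/(26k)$ can be found in deterministic polynomial time, where*
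$$k=\Big\lceil\max\big\{1/\sigma,\ \min\{(n/\sigma)^{1/3},(m/\sigma)^{1/2}\}\big\}\Big\rceil .$$

PROOF. Solve (1), apply Lemma 4.1 with $w_j=R_j$, and price all goods at zero. □

For constant $\sigma$, the ratio is $O(\min\{n^{1/3},m^{1/2}\})$. For $\sigma=S^\gamma$ with $-1/2\le\gamma<1$, we have $n\le S$ and $1/\sigma\le(S/\sigma)^{1/3}$, so the ratio is $O(S^{(1-\gamma)/3})$. Both match Theorem 3.3. Relative to LP, the cube-root bound is tight up to a constant, with no complexity assumption.

*Example 4.3.* Let $H$ be the lines of a projective plane of order $q\ge2$, so that $v=q+1$ and $\nu(H)=1$. By Lemma 3.2, $M(H,t)$ has at most $2t$ winners, so $\mathrm{OPT}\le2tv$. Giving every bidder its line with $y_j=1/v$ shows that $\mathrm{LP}\ge t(q^2+q+1)$. Here $\sigma=t/v$ and $n\le tv^2$. Therefore
$$\mathrm{LP}/\mathrm{OPT}>q/2\ge\tfrac13(n/\sigma)^{1/3}.$$

### 4.2 Computing Revenue-Maximizing REFP

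Following Guruswami et al. [2005] and Areyan Viqueira et al. [2017], we search over reserve prices. Such a search usually loses a logarithmic factor. Here it does not, because Lemma 4.1 improves as the reserve rises and $Q$ falls. We may assume $\sigma\le1$, since a more flexible market is also $1$-flexible.

---

**ALGORITHM 1:** Approximately revenue-maximizing REFP.

**Input**: A $\sigma$-flexible market, with $0<\sigma\le1$
**Output**: An allocation and a pricing

1. Solve (1). For $r>0$, let $Q(r)$ be the sum of $I_jy_j$ over bidders of density at least $r$.
2. For each $r\in\{R_j/I_j : y_j>0\}$:
   - Price every good at $r$, and restrict $(a,y)$ to bidders of density at least $r$.
   - If $Q(r)<1$, serve one such bidder.
   - Otherwise, allocate by Lemma 4.1 with $w_j=I_j$ and $k=\lceil Q(r)^{1/3}/\sigma\rceil$.

Output the outcome with the highest revenue.

---

THEOREM 4.4. *For $0<\sigma\le1$, Algorithm 1 returns a REFP with revenue $\rho\ge\sigma\,\mathrm{LP}/(156\,S^{1/3})$.*

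PROOF. Every outcome considered is a REFP, by Fact 2 of Section 2. If $Q(r)\ge1$, then $k$ satisfies $k\ge1/\sigma$, condition (i), and $k\le2Q(r)^{1/3}/\sigma$. So at least $\sigma Q(r)^{2/3}/52$ goods are sold. The same bound holds trivially if $Q(r)<1$.

Put $\beta=52\rho/\sigma$. Then $rQ(r)^{2/3}\le\beta$ for every reserve tried. This extends to all $r>0$: either $Q(r)=0$, or raising $r$ to the next reserve tried leaves $Q(r)$ unchanged. Since also $Q(r)\le S$,
$$\mathrm{LP}=\int_0^\infty Q(r)\,dr\le\int_0^\infty\min\{S,(\beta/r)^{3/2}\}\,dr=3\beta S^{1/3}.\qquad\square$$

No REFP earns more than LP. For constant $\sigma$, Theorem 4.4 therefore matches the exponent of $S$ in Theorem 3.3(a).

## 5 LOWER BOUNDS FOR EFP

Throughout this section $\sigma$ is a constant, and hidden constants may depend on it. By rounding up, we may assume that it is a positive integer.

### 5.1 The Cost of the Losers' Envy

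With one type of good, a small bidder of high density can prevent a bidder who needs every copy from ever being served, as in Example 2.4 of Areyan Viqueira et al. [2017]. A flexible bidder could escape to its spare goods. We block the escape recursively: each level's spare goods are the earlier levels, whose prices are already forced to be higher.

*Definition 5.1.* (Ladder) Fix integers $L\ge1$ and $e\ge0$, and put $f=e+1$. The **ladder** has types $0,\dots,L$, with
$$N_0=\sigma+1,\qquad T_\ell=N_0+\dots+N_\ell,\qquad N_\ell=\lfloor T_{\ell-1}/\sigma\rfloor\quad(\ell\ge1).$$
Let $d_\ell=4-\ell/(L+1)$, so that $4=d_0>d_1>\dots>d_L>3$. Bidders of level $\ell$ accept types $0,\dots,\ell$. A **small** bidder has demand $1$ and reward $4$. Level $0$ has $N_0+f$ small bidders. Each level $\ell\ge1$ has $f$ small bidders and $f$ **large** bidders, each large bidder having demand $N_\ell$ and reward $d_\ell N_\ell$.

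The ladder is $\sigma$-flexible, since $T_\ell\ge\sigma+1$ for all $\ell$ and $T_\ell\ge(1+\sigma)N_\ell$ for $\ell\ge1$. Moreover,
$$\Big(1+\frac1{2\sigma}\Big)T_{\ell-1}\le T_\ell\le2T_{\ell-1},$$
so $L=\Theta(\log T_L)$.

LEMMA 5.2. *In every $e$-EFP of the ladder, $p_\ell\ge d_\ell$ for all $\ell$, and no large bidder wins. This remains true if we add bidders, and add types that no ladder bidder accepts.*

PROOF. Any $f$ bidders include one who is envy-free. At least $f$ bidders of level $0$ lose, so $p_0\ge4=d_0$.

Let $\ell\ge1$, and assume that $p_i\ge d_i>d_\ell$ for all $i<\ell$. If $p_\ell>d_\ell$, no large bidder of level $\ell$ can afford a bundle, and both claims hold at this level.

Otherwise, type $\ell$ is strictly the cheapest type accepted at this level, and $p_\ell<4$. An envy-free small bidder of level $\ell$ must then win a copy of it. A large bidder's only cheapest bundle is all $N_\ell$ copies, so all large bidders of this level lose. One of them is envy-free, which gives $N_\ell p_\ell\ge d_\ell N_\ell$. □

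THEOREM 5.3. *For every constant $\sigma$ and every $e\ge0$, there are $\sigma$-flexible markets with arbitrarily large $S$ and $n=O(\log S)$ in which some REFP sells every good and earns more than $3S$, while every $e$-EFP has welfare $O((e+1)\log S)$.*

PROOF. Take the ladder, so that $S=T_L$. Set $p_\ell=d_\ell$. Give type $0$ to $N_0$ bidders of level $0$, and give each type $\ell\ge1$ to one large bidder of level $\ell$. Prices decrease with $\ell$, so each winner holds a cheapest bundle, and it pays exactly its reward. This is the required REFP.

By Lemma 5.2, only small bidders win in an $e$-EFP. Their total reward is at most $4(N_0+fL)$. □

For $e=0$, the REFP in this proof clears the market and leaves only $L=O(\log S)$ bidders envious. Yet every EFP is worse by a factor of $\Omega(S/\log S)$. Few violations of envy-freeness therefore do not imply that a comparable EFP exists.

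### 5.2 Computing the Best EFP

We now compare an algorithm only with the best EFP, and we even allow it a few envious losers.

THEOREM 5.4. *Fix constants $\sigma>0$, $e\ge0$ and $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm for $\sigma$-flexible markets finds an $e$-EFP whose welfare, or whose revenue, is within $S^{1-\epsilon}$ of the best achieved by an EFP. If supplies and demands are written in binary, the same holds with the factor $cS/\log S$, for a constant $c=c(\sigma,e)>0$.*

PROOF. Take a 3-CNF formula with $h$ clauses, and a ladder with $T_L\ge2f(1+\sigma)$. Add a **bulk** type with $K=\lfloor T_L/\sigma\rfloor$ copies. For each occurrence of a literal, add a type with $f$ copies. Then add the following bidders, each of whom also accepts all ladder types.

- One **bulk bidder** accepts the bulk type. It has demand $K$ and reward $K$.
- For each clause, $f$ **clause bidders** accept the bulk type and the clause's occurrences. Each has demand $1$ and reward $2$.
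- For each pair of complementary occurrences, $f$ **conflict bidders** accept those two types. Each has demand $2f$ and reward $3f$.

The ladder goods make all new bidders $\sigma$-flexible.

*Suppose that the formula is satisfiable.* Fix a satisfying assignment and choose one true occurrence in each clause. Price these types and the bulk type at $1$, and all other types at $4$. Give the bulk type to the bulk bidder, and give each chosen type to its clause's bidders. All winners hold cheapest bundles that they can afford.

No ladder bidder has density above $4$, so none is envious. A conflict bidder accepts at most one chosen type, so its bundles cost at least $f+4f>3f$. This outcome is therefore an EFP, and its revenue is at least $K$.

*Suppose that the formula is unsatisfiable.* Consider any $e$-EFP. By Lemma 5.2, every ladder good costs more than $3$. Assume that the bulk bidder wins. Then the bulk type costs at most $1$, and the bulk bidder holds all of it.

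Each clause has an envy-free clause bidder. Since the bulk price is below its reward, this bidder wins a good of price at most $1$. That good must be one of the clause's occurrences. Choose one such occurrence for each clause. Two of them are complementary, for otherwise we could make them all true.

The conflict bidders of this pair have a unique cheapest bundle, namely all copies of both types, and it costs at most $2f<3f$. One of these bidders is envy-free, so it must hold that bundle. This is impossible, because clause bidders hold part of it.

Hence the bulk bidder loses, as do all large ladder bidders. The remaining bidders have total reward $O(L+h^2)$, where the constant depends on $\sigma$ and $e$.

*The gap.* We have $S\le T_L+K+3fh$. For the first claim, take the least $L$ with $T_L\ge h^{3/\epsilon}$. Then $S=\Theta(h^{3/\epsilon})$, $K=\Theta(S)$ and $L=O(\log h)$. The two cases differ by a factor of $\Omega(S^{1-2\epsilon/3})$, which exceeds $S^{1-\epsilon}$ for large $h$.

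For the second claim, take $L=h^2$. The market has polynomial size in binary, and the two cases differ by a factor of $\Omega(K/L)=\Omega(S/\log S)$. In both settings, the welfare of the algorithm's output would decide satisfiability. □

By Fact 3 of Section 2, a factor of $S$ is achieved by an EFP with a single winner. Theorem 5.4 shows that this exponent is optimal for every constant amount of flexibility.

## 6 CONCLUSION AND FUTURE DIRECTIONS

For single-minded bidders with one copy of each good, REFP and EFP have the same approximation exponent. For flexible SI bidders, the exponents are $1/3$ and $1$. The guarantees of Areyan Viqueira et al. [2017] can thus be improved polynomially in flexible markets, but only as far as the cube root, and only if the envy of losers is ignored.

Two questions remain. The ladder relies on copies of a good sharing one price, and we do not know the exponent for EFP in flexible markets with one copy of each good. We also do not know whether the logarithmic factor in Theorem 5.3 is necessary.

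## APPENDIX

### Proof of Lemma 4.1

Number the bidders so that $I_1\le\dots\le I_m$. Put
$$\delta=\frac1{13k},\qquad F_j=N(\Gamma_j)-I_j\ge\sigma I_j.$$

*Requests.* If $y_j>0$, the vector $(a_{ij}/y_j)_{i\in\Gamma_j}$ lies in the polytope
$$\Big\{b:\ 0\le b_i\le N_i,\ \sum_ib_i=I_j\Big\}.$$
Each vertex of this polytope has at most one coordinate strictly between its bounds. It is therefore integral, and so it is a bundle for $j$. In polynomial time, write the vector as a convex combination of at most $n$ vertices.

Independently for each $j$, make $j$ **active** with probability $\delta y_j$. An active bidder requests a vertex $B_j=(b_{ij})_i$ drawn from its convex combination. An inactive bidder has $B_j=0$. Thus $\mathbb E[b_{ij}]=\delta a_{ij}$. Let
$$C_{ij}=\sum_{l\ne j}b_{il}$$
be the competing requests for type $i$. This variable is independent of $B_j$, and $\mathbb E[C_{ij}]\le\delta N_i$.

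*Light and heavy types.* Under condition (i), call type $i$ **light** for $j$ if $N_i\le I_j/k$, and **heavy** otherwise. If only condition (ii) holds, call every type light. A request uses at most $k$ heavy types: at most $k-1$ in full, and at most one in part.

*Grants.* Grant bidder $j$ its $b_{ij}$ copies of type $i$ if $C_{ij}<N_i/2$, and deny them otherwise. The grants respect supply. A single grant is at most $N_i$. If two bidders $j\ne l$ both receive grants of type $i$, then all requests for that type total
$$C_{ij}+b_{ij}\le C_{ij}+C_{il}<N_i.$$

A denial implies $2C_{ij}/N_i\ge1$. So the number of light goods denied to bidder $l$ is at most
$$D_l=\sum_{i\text{ light for }l}b_{il}\,\frac{2C_{il}}{N_i}.$$
For each active $j$, define the penalty
$$\pi_j=\sum_{\substack{i\text{ heavy for }j\\ b_{ij}>0}}\frac{2C_{ij}}{N_i}\;+\;\frac1{F_j}\sum_{i\in\Gamma_j}C_{ij}\;+\;\frac1{F_j}\sum_{l<j}D_l .$$
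Let $W$ be the set of active bidders with $\pi_j<1$.

**Claim 1.** *All bidders in $W$ can be served simultaneously.*

Give each $j\in W$ its granted goods, and give other bidders nothing. Since $\pi_j<1$, no heavy request of $j$ was denied, so $j$ lacks at most $D_j$ goods. Now complete the bundles in increasing order of $j$, using unassigned acceptable goods.

When $j$'s turn comes, other bidders hold at most $\sum_{i\in\Gamma_j}C_{ij}$ granted goods of types in $\Gamma_j$. They also hold at most $\sum_{l<j}D_l$ goods from earlier completions. The sum of these two quantities is less than $F_j$, because $\pi_j<1$. Hence at least $N(\Gamma_j)-F_j=I_j$ acceptable goods are either unassigned or held by $j$, and its bundle can be completed. □

**Claim 2.** *For every possible nonzero request of $j$, we have $\mathbb E[\pi_j\mid B_j]<1/2$.*

The first term of $\pi_j$ has at most $k$ summands, so its conditional expectation is at most $2\delta k$. That of the second term is at most
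$$\delta N(\Gamma_j)/F_j\le\delta(1+1/\sigma)\le2\delta k.$$

For the third term, fix $l<j$. Given $B_j$, the variables $b_{il}$ and $C_{il}$ are independent, and $\mathbb E[C_{il}\mid B_j]\le\delta N_i+b_{ij}$. Put
$$\Lambda_j=\sum_{l<j}\ \sum_{i\text{ light for }l}a_{il}.$$
Using $\sum_la_{il}\le N_i$, we obtain
$$\mathbb E\Big[\sum_{l<j}D_l\,\Big|\,B_j\Big]\le2\delta^2\Lambda_j+2\delta\sum_ib_{ij}\frac{\sum_la_{il}}{N_i}\le2\delta^2\Lambda_j+2\delta I_j.$$

We next show that $\Lambda_j\le\sigma k^2I_j$. Under condition (ii), $\Lambda_j\le\sum_{l<j}I_l\le mI_j\le\sigma k^2I_j$. Under condition (i), every type that is light for some $l<j$ has $N_i\le I_j/k$. If there is no such type, then $\Lambda_j=0$. Otherwise $I_j/k\ge1$, and
$$\Lambda_j\le\min\{nI_j/k,\ Q\}\le\min\{n,Q\}\,I_j/k\le\sigma k^2I_j.$$

Dividing by $F_j\ge\sigma I_j$ and using $1/\sigma\le k$, the third term has conditional expectation at most $2\delta^2k^2+2\delta k$. Altogether,
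$$\mathbb E[\pi_j\mid B_j]\le6\delta k+2\delta^2k^2=\frac{80}{169}<\frac12.\qquad\square$$

*Derandomization.* Let $\Phi=\sum_{j\text{ active}}w_j(1-\pi_j)$. For every choice of requests, the total weight of $W$ is at least $\Phi$. By Claim 2,
$$\mathbb E[\Phi]\ge\frac\delta2\sum_jw_jy_j=\frac1{26k}\sum_jw_jy_j.$$

When expanded, $\Phi$ is a sum of polynomially many terms, each depending on the requests of at most three bidders. Each request takes at most $n+1$ values. Conditional expectations of $\Phi$ can therefore be computed in polynomial time. Fix the requests one at a time, never letting the conditional expectation decrease. The final requests satisfy $\Phi\ge\frac1{26k}\sum_jw_jy_j$, and Claim 1 gives the required allocation. □
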